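\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{hypH}{Hypotheses (H)}
\newtheorem*{hypU}{Hypothesis (U)}
\newtheorem*{hypq}{Hypothesis (q)}
\newtheorem*{hypD}{Hypothesis (D)}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\RU}{\mathcal{R}_U}
\newcommand{\Rc}{\mathcal{R}_{\co U}}

\begin{document}

\title{Exact relaxation for a class of controlled food chains with hysteresis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider a reaction-diffusion food chain in which the growth rate of each consumer has a positive derivative with respect to its food. Only the vegetation is controlled. Its equation contains a hysteresis term, and the control constraint is nonconvex and state-dependent. In two situations we prove that a solution of the convexified system can be approximated, together with its cost, by admissible solutions with \emph{exactly the same final state in all species}. In the first, the relaxed control is merely measurable, the hysteresis thresholds are not touched at the last instant of chattering, and a structural condition holds: nearly equal diffusivities and an affine hysteresis input (constant if they are equal), or a slower vegetation which feels the consumers only through the thresholds. In the second, the diffusivity of the vegetation and the input are arbitrary, and chattering is confined to an open set off the thresholds where the control is locally uniformly interior. If a relaxed optimum is of either kind, terminal constraints create no relaxation gap, and the nonconvex Mayer problem has an optimal solution. The main tool is an observability inequality for parabolic cascades with bounded measurable coefficients and close or suitably ordered diffusivities, in which one component is observed on an arbitrary space-time set of positive measure.
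\end{abstract}

{\small
\noindent\textbf{Keywords}: optimal control; hysteresis; food chain; nonconvex constraints; exact relaxation; observability from measurable sets.

\smallskip
\noindent\textbf{2020 Mathematics Subject Classification}: 49J20, 49J45, 93B07, 35K57, 47J40.

\smallskip
\noindent\textbf{Abbreviated title}: Exact relaxation for food chains.
}

\section{Introduction}

Let $\Omega\subset\R^N$, $N\ge1$, be a smooth bounded domain, let $T>0$, and put $Q=(0,T)\times\Omega$. For a vector $y=(y_1,\dots,y_m)$, $m\ge2$, write $\hat y=(y_2,\dots,y_m)$. We study the problem
\begin{equation}
J(y,u):=\int_Q q(t,x,y,u)\,dx\,dt+\Phi(y(T))\to\inf \tag{$P$}
\end{equation}
on the solutions of the system
\begin{gather}
\partial_ty_1-\partial_t\lambda(y_2)-\kappa\Delta y_1+\partial I_{\hat y}(y_1)\ni h_1(y)+F(y)u\quad\text{in }Q,\label{1.1}\\
\partial_ty_i-\Delta y_i=h_i(y_{i-1},\dots,y_m)\quad\text{in }Q,\qquad i=2,\dots,m,\label{1.2}\\
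y(0)=y^0\quad\text{in }\Omega,\qquad \partial y/\partial n=0\quad\text{on }(0,T)\times\partial\Omega,\label{1.3}
\end{gather}
whose scalar control satisfies
\begin{equation}
u\in U(t,x,y)\quad\text{in }Q.\label{1.4}
\end{equation}
Here $\partial I_{\hat y}$ is the subdifferential of the indicator function of $[f_*(\hat y),f^*(\hat y)]$. The sets $U(t,x,y)\subset\R$ are compact, and no convexity is required of them or of $q$. The terminal cost $\Phi$ may take the value $+\infty$, so it can express any constraint on the final state.

The unknown $y_1$ is the density of the vegetation, and species $i$ feeds on species $i-1$. For $m=3$ and $h_1=0$ this is the vegetation-prey-predator model with hysteresis of Aiki and Minchev \cite{AM}, in the controlled form considered by Timoshin and Chen \cite{TC}. We restrict that model to food chains: the growth rate of the predator does not depend directly on the vegetation.

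The relaxed problem $(RP)$ is obtained by replacing \eqref{1.4} with
\begin{equation}
u\in\co U(t,x,y)\quad\text{in }Q\label{1.5}
\end{equation}
and $q$ with $q_U^{**}$. Here $q_U=q$ for $u\in U(t,x,y)$, $q_U=+\infty$ otherwise, and $q_U^{**}$ is the convex envelope of $q_U$ in $u$. According to \cite{TC}, relaxed solutions are limits of admissible ones, and for $\Phi=0$ Problem $(P)$ has nearly optimal solutions whose costs tend to the minimum of $(RP)$. A related model is treated in \cite{TA}.

The approximating solutions in such theorems may miss the final state of the relaxed solution. This leaves two questions open. If the final densities are prescribed, the value of $(RP)$ need not be that of $(P)$, which may even be infeasible. Moreover, no optimal solution of $(P)$ is obtained, even for $q=0$. Both questions are settled if the final state can be matched exactly. We call this \emph{exact relaxation}.

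For linear ordinary differential equations, exact relaxation follows from Lyapunov's convexity theorem \cite{Ne}. For nonlinear ones it can fail, and positive results rest on normality of the relaxed trajectory \cite{Wa}. In infinite dimensions Lyapunov's theorem needs additional hypotheses \cite{Kn}; approximate controllability of linear parabolic equations by on-off controls is studied in \cite{PTZ}. Our system is nonlinear and infinite-dimensional, and $m-1$ of its equations carry no control.

We prove exact relaxation in two situations. Theorem \ref{T1} admits any measurable relaxed control. It needs the structural Hypothesis (D), and the thresholds must not be touched at one instant, the last instant of chattering. Theorem \ref{T2} admits any $\kappa$, any smooth $\lambda$, and contact with the thresholds at all times, but it requires a regular chattering set. Theorem \ref{T3} gives the consequences for $(P)$. We do not know whether (D) can be removed from Theorem \ref{T1}.

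The idea behind Theorem \ref{T1} is that wherever a relaxed control chatters, it can be varied in both directions. This freedom can correct the error made by earlier chattering. The chattering set is only measurable, however, and the coefficients of the linearized system are only bounded. We therefore need to observe a parabolic cascade with such coefficients through one component on a measurable set. Theorem \ref{TO} does this for close or suitably ordered diffusivities.

For open observation sets, cascades were treated by Gonz\'alez-Burgos and de Teresa \cite{GT}. For measurable sets, the heat equation was treated in \cite{PW,AEWZ}, and systems with constant coupling matrices in \cite{FWYZ,CL}. The closest results are those of Zhu \cite{Z} and of Wang and Zhang \cite{WZ}, on a single equation with a bounded time-dependent potential. We claim no novelty for that case. Systems present two further difficulties. The unobserved components must be recovered from an observation on a set without interior, and unequal diffusivities destroy the monotonicity of the frequency function. Our proof uses Poon's frequency \cite{Po}, a commutator computation of the kind used in \cite{DP}, a subdivision argument modelled on Logunov and Malinnikova \cite{LM}, and the telescoping method of \cite{PW}. The proof of Theorem \ref{T2} is independent of it. It combines convex integration \cite{Gr} with the fact that the top species is a flat output in the sense of \cite{FLMR}.

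Section 2 contains the hypotheses, the main theorems and two counterexamples. Section 3 proves the observability inequality. Section 4 develops the approximation and controllability properties of the nonlinear system, and Section 5 completes the proofs.

\section{Notation, hypotheses on the data, and main results}

We write $|y|=\max_i|y_i|$ for vectors of species, $|E|$ for Lebesgue measure, and $\cL_d=\partial_t-d\Delta$. Fix $p>N+2$. Let $\mathcal W$ be the space of functions in $W^{2,1}_p(Q)$ with zero normal derivative. It is compactly embedded in $C(\overline Q)$. The same symbol is used on subintervals of $[0,T]$. Standard linear parabolic estimates are taken from \cite{LSU}.

\begin{definition}
A solution of \eqref{1.1}--\eqref{1.3} is a pair $(y,u)\in\mathcal W^m\times L^\infty(Q)$ which satisfies these relations almost everywhere. It is admissible if \eqref{1.4} holds, and relaxed if \eqref{1.5} holds. The sets of admissible and relaxed solutions are denoted by $\RU$ and $\Rc$.
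\end{definition}

Hypotheses (H), (U) and (q) are assumed throughout.

\begin{hypH}\leavevmode
\begin{itemize}
\item[\textup{(H1)}] $\kappa>0$; the functions $\lambda,h_2,\dots,h_m$ are $C^\infty$; $h_1$ and $F$ are locally Lipschitz.
\item[\textup{(H2)}] $f_*\le f^*$ belong to $C^2(\R^{m-1})$; the cases $f_*\equiv-\infty$ and $f^*\equiv+\infty$ are also allowed. The initial state $y^0\in C^2(\overline\Omega)^m$ has zero normal derivative, and $f_*(\hat y^0)\le y^0_1\le f^*(\hat y^0)$.
\item[\textup{(H3)}] There is an open convex set $\mathcal O\subset\R^m$, containing $y(\overline Q)$ for every $(y,u)\in\Rc$, on which $\partial h_i/\partial y_{i-1}>0$ for $i=2,\dots,m$.
\end{itemize}
\end{hypH}

For instance, let $h_i=y_ik_i(y_{i-1},\dots,y_m)$ with smooth $k_i$, $\partial k_i/\partial y_{i-1}>0$, and $y_i^0>0$ on $\overline\Omega$ for $i\ge2$, as in Lotka--Volterra chains. Then (H3) holds with $\mathcal O=\R\times(0,\infty)^{m-1}$ by the maximum principle.

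\begin{hypU}
The sets $U(t,x,y)$ are nonempty, compact and uniformly bounded. They depend measurably on $(t,x)$, and they are Lipschitz in $y$ for the Hausdorff metric, uniformly in $(t,x)$.
\end{hypU}

We put $u_-=\min U$ and $u_+=\max U$. Both functions are Lipschitz in $y$.

\begin{hypq}
The function $q$ is measurable in $(t,x)$ and continuous in $(y,u)$. For $(y,u)$ in any bounded set, $|q|$ is dominated by a function in $L^1(Q)$.
\end{hypq}

The next hypothesis is used only where stated. In it, $\alpha_0=\alpha_0(N)>0$ is the constant of Theorem \ref{TO}.

\begin{hypD} One of the following holds.
\begin{itemize}
\item[\textup{(D1)}] $\max\{\kappa,1/\kappa\}\le1+\alpha_0$, and $\lambda$ is affine. If $\kappa=1$, then $\lambda$ is constant.
\item[\textup{(D2)}] $\kappa<1$, $\lambda$ is constant, and $h_1,F,U$ do not depend on $\hat y$.
\end{itemize}
\end{hypD}

\begin{definition}
Let $(\bar y,\bar u)\in\Rc$. Its contact set is the closed subset of $\overline Q$ on which $\bar y_1$ equals one of the two thresholds. Its chattering set is
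\[
E=\{(t,x)\in Q;\ q_U^{**}(t,x,\bar y,\bar u)<q_U(t,x,\bar y,\bar u),\ F(\bar y)\ne0\}.
\]
The last instant of chattering, $T_*$, is the least $t\in[0,T]$ with $|E\cap((t,T)\times\Omega)|=0$.

An open set $O\subset Q$ is free for $(\bar y,\bar u)$ if it does not meet the contact set, $F(\bar y)\neq0$ on $O$, and $\min\{\bar u-u_-(\cdot,\bar y),\,u_+(\cdot,\bar y)-\bar u\}$ has a positive essential lower bound on each compact subset of $O$.
\end{definition}

If $q$ does not depend on $u$, the first condition in the definition of $E$ just says that $\bar u\notin U(t,x,\bar y)$. In all cases $u_-<\bar u<u_+$ a.e.\ on $E$, since $q_U^{**}=q_U$ at $u_\pm$.

\begin{theorem}\label{T1}
Assume \textup{(D)}. Let $(\bar y,\bar u)\in\Rc$, and suppose that its contact set does not meet $\{T_*\}\times\overline\Omega$. Then there are $(y^n,u^n)\in\RU$ such that
\begin{gather}
y^n\to\bar y\ \text{ in }C(\overline Q)^m,\qquad u^n\to\bar u\ \text{ weakly-star in }L^\infty(Q),\label{2.1}\\
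q(\cdot,y^n,u^n)\to q_U^{**}(\cdot,\bar y,\bar u)\ \text{ weakly in }L^1(Q),\label{2.2}
\end{gather}
and
\[
y^n=\bar y\quad\text{on }[T_*,T]\times\overline\Omega\quad\text{for every }n.
\]
In particular, under \textup{(D)} and in the absence of thresholds, the original and the convexified systems have the same set of final states.
\end{theorem}

\begin{theorem}\label{T2}
Let $(\bar y,\bar u)\in\Rc$. Hypothesis \textup{(D)} is not assumed.
\begin{itemize}
\item[\textup{(a)}] If $|E\setminus O|=0$ for a free open set $O$, then there are $(y^n,u^n)\in\RU$ satisfying \eqref{2.1}, \eqref{2.2} and $y^n=\bar y$ on $\overline Q\setminus O$. In particular, $y^n(T)=\bar y(T)$.
\item[\textup{(b)}] If $U$ is continuous and $\bar u$ is continuous at almost every point, then there are $(y^n,u^n)\in\RU$ such that $y^n\to\bar y$ uniformly, $y^n=\bar y$ on the contact set of $\bar y$, and $y^n(T)=\bar y(T)$.
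\end{itemize}
\end{theorem}

\begin{theorem}\label{T3}
Suppose that the relaxed solutions are uniformly bounded, that $\Phi:C(\overline\Omega)^m\to\R\cup\{+\infty\}$ is lower semicontinuous, and that some relaxed solution has finite cost. Then $(RP)$ has an optimal solution. If one of its optimal solutions satisfies the assumptions of Theorem \ref{T1} or of Theorem \ref{T2}\textup{(a)}, then
\begin{equation}
\inf(P)=\min(RP).\label{2.3}
\end{equation}
If, in addition, $q=0$, or $q=q(y_m)$ is smooth with nowhere vanishing derivative, then the nonconvex problem $(P)$ has an optimal solution.
\end{theorem}

The choice $q=-y_m$ corresponds to maximizing the time-integrated population of the top predator. In the example following (H), uniform boundedness holds if the thresholds are bounded and $k_i\le C(1+|y_{i-1}|)$ on $\mathcal O$.

\medskip\noindent\textbf{Two counterexamples.} Neither the condition on the contact set nor (H3) can be dropped from Theorem \ref{T1}. Take $m=2$, $\kappa=1$, $\lambda=h_1=0$, $F=1$, $U=\{-1,1\}$ and $y^0=(0,1)$, and prescribe $y(T)=(0,1)$.

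First let $f_*=0$, $f^*=1$, $h_2=y_1y_2$ and $q=-u$. Integrating \eqref{1.2} shows that the terminal constraint forces $y_1\equiv0$. By \eqref{1.1}, this is equivalent to $u\le0$. Hence $\min(P)=|Q|$, whereas $\min(RP)=0$. This gap is caused by the hysteresis alone.

Next remove the thresholds and let $h_2=y_1^2y_2$. The constraint again forces $y_1\equiv0$, and now $u\equiv0$. Thus $(RP)$ is feasible and $(P)$ is not.

\section{Observability of the linearized system}

Consider the system
\begin{equation}
\cL_{d_i}\varphi_i=\sum_{j=1}^m a_{ij}(t,x)\varphi_j,\qquad i=1,\dots,m,\label{3.1}
\end{equation}
with constants $d_i>0$ and measurable coefficients satisfying
\begin{equation}
|a_{ij}|\le\Lambda,\qquad a_{i,i+1}\ge1/\Lambda,\qquad a_{ij}=0\ \text{ for }j>i+1.\label{3.2}
\end{equation}

\begin{theorem}\label{TO}
There is $\alpha_0>0$, depending only on $N$, with the following property. Assume \eqref{3.2} and one of the conditions
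\[
\textup{(i)}\ \ \max_id_i\le(1+\alpha_0)\min_id_i;\qquad\qquad
\textup{(ii)}\ \ a_{ij}=0\ \text{ whenever }d_j<d_i.
\]
Let $E\subset Q$ be measurable, with $|E|>0$. Then every solution of \eqref{3.1} with homogeneous Neumann conditions and $\varphi(0)\in L^2(\Omega)^m$ satisfies
\[
\|\varphi(T)\|_{L^\infty(\Omega)}\le C\int_E|\varphi_1|\,dx\,dt,
\]
where $C$ depends only on $\Omega,T,E,\Lambda$ and $d_1,\dots,d_m$.
\end{theorem}

We treat the two cases together. In case (i), rescale time so that $\min d_i=1$, and put $\bar d_i=1$ and $\alpha=\alpha_0$. The number $\alpha_0\le1/4$ is chosen in \eqref{3.11}. In case (ii), put $\bar d_i=d_i$ and $\alpha=0$. In both cases
\begin{equation}
\bar d_i\le d_i\le(1+\alpha)\bar d_i,\qquad a_{ij}=0\ \text{ whenever }\bar d_j<\bar d_i.\label{3.3}
\end{equation}
Fix $b\ge4$ with $b\ge16\bar d_i$ and $(b-3)\bar d_i\ge1$ for all $i$, and let $A=2b^2$. In case (i) we take $b=16$.

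The heart of the proof is the following local statement. If the whole solution is not too small at one point, then its first component is not too small at most nearby points.

\begin{lemma}\label{L31}
Let the coefficients be as in Theorem \ref{TO}, and let $\rho>0$. There is $\varepsilon>0$ such that the following holds for every $\eta>0$ and every $K\ge K_\eta$. Suppose that $\varphi$ solves \eqref{3.1} in $(-1/K,1/K)\times B_{4\rho}$, with $|\varphi|\le1$ and $|\varphi(0,0)|\ge e^{-K}$. Put
\[
P_0=(-\varepsilon/K,\varepsilon/K)\times(-r_0,r_0)^N,\qquad r_0=\sqrt{\varepsilon/N}.
\]
Then
\[
\big|\{z\in P_0;\ |\varphi_1(z)|<e^{-K^{3/2}}\}\big|\le\eta|P_0|.
\]
The numbers $\varepsilon$ and $K_\eta$ depend on the $a_{ij}$ only through $\Lambda$.
\end{lemma}

\begin{proof}
Constants are independent of $K$ and $\varphi$, and $K$ is always taken large. Put $s_*=\varepsilon/K$, and require $\varepsilon\le\rho^2$ and $(1+2b^2)\varepsilon\le1/2$.

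Let $\psi=\chi\varphi$, where $0\le\chi\le1$ is a smooth spatial cutoff, equal to $1$ on $B_{2\rho}$ and supported in $B_{3\rho}$. By interior gradient estimates, for $|t|\le1/(2K)$ the function $\psi$ solves \eqref{3.1} in $\R^N$ up to a source which is bounded by $CK$ and vanishes on $B_{2\rho}$.

Let $G_s(x)=(4\pi s)^{-N/2}e^{-|x|^2/4s}$. For $z=(t,x)\in P_0$ define
\begin{align*}
\ell(z,s)&=\max\big\{\log|\psi(t',x')|-|x'-x|^2/s;\ |t'-t|\le s,\ x'\in\R^N\big\},\\
H(z,s)^2&=\sum_i\int\psi_i(t-s,x')^2\,G_{\bar d_is}(x-x')\,dx'.
\end{align*}
The function $\ell$ is nondecreasing in $s$. The inequality $|x_1+x_2|^2/(s+s')\le|x_1|^2/s+|x_2|^2/s'$ gives, for $z'=(t',x')$,
\begin{equation}
\ell(z',s')\le\ell(z,s+s')+|x-x'|^2/s\qquad\text{if }|t-t'|\le s.\label{3.4}
\end{equation}

\emph{Step 1. Comparison of $\ell$ and $H$.} There is $c>0$, independent of $\varepsilon$, such that for $s\le2bs_*$
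\begin{equation}
H(z,s)\le Ce^{\ell(z,bs)},\qquad e^{\ell(z,s)}\le CH(z,bs)+Ce^{-2c/s}.\label{3.5}
\end{equation}
The first inequality follows by integration, because $b\ge16\bar d_i$.

For the second, it suffices to estimate $\psi(t',x')$ when $|t'-t|\le s$ and $|x'-x|\le\rho/2$. Iterate Duhamel's formula from the time $t-bs$. The elapsed time $r$ lies in $[(b-1)s,(b+1)s]$. By \eqref{3.3}, a term starting in component $j$ passes only through components with diffusivity at most $5\bar d_j/4$. The corresponding convolution of heat kernels is therefore at most $CG_{5\bar d_jr/4}$, with $C$ independent of the number of factors. The terms with $k$ couplings have total weight at most $(m\Lambda r)^k/k!$. The source is at distance at least $\rho/2$ from $x'$, and $Kr\le1$. Hence
\[
|\psi(t',x')|\le C\sum_j\big(G_{5\bar d_jr/4}*|\psi_j(t-bs)|\big)(x')+Ce^{-2c/s}.
\]
By the Cauchy--Schwarz inequality and a Gaussian integration, the $j$th term is at most
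\[
CH(z,bs)\exp\frac{|x-x'|^2}{\bar d_j(8bs-5r)}\le CH(z,bs)\,e^{|x-x'|^2/s}.
\]
This proves \eqref{3.5}.

\smallskip
\emph{Step 2. The frequency grows slowly.} Fix $z\in P_0$. Put $s=e^{-\tau}$, $\beta_i=d_i/\bar d_i$, and
\[
W_i(\tau,\xi)=\psi_i\big(t-s,x+(\bar d_is)^{1/2}\xi\big)\,G_1(\xi)^{1/2}.
\]
In $L^2(\R^N)^m$ we have $\|W\|=H(z,s)$ and
\[
W'=-SW+\Gamma W+\tfrac N4W+R,
\]
where $S$ and $\Gamma$ are the diagonal operators
\[
S_i=-\beta_i\Delta+\frac{2-\beta_i}{16}|\xi|^2,\qquad
\Gamma_i=\frac{\beta_i-1}{2}\Big(\xi\cdot\nabla+\frac N2\Big).
\]
The remainder $R$ comes from the couplings and the source. Since $G_{\bar d_is}\le CG_{\bar d_js}$ for $\bar d_i\le\bar d_j$, condition \eqref{3.3} gives $\|R\|\le Cs\|W\|+Ce^{-2c/s}$, after decreasing $c$ if necessary.

The operator $S$ is symmetric and nonnegative, and $\Gamma$ is antisymmetric. Integration by parts gives
\[
2(SW,\Gamma W)=\sum_i(\beta_i-1)\Big(\beta_i\|\nabla W_i\|^2-\frac{2-\beta_i}{16}\|\xi W_i\|^2\Big)\le\alpha(SW,W).
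\]
The frequency $\nu=(SW,W)/\|W\|^2$ satisfies
\[
\|W\|^2\nu'=-2\|(S-\nu)W\|^2+2((S-\nu)W,R)+2(SW,\Gamma W).
\]
On any interval where $H>e^{-c/s}$ we have $\|R\|\le\sqrt s\,\|W\|$, and therefore $\nu'\le\alpha\nu+s/2$. Regarding $\nu$ as a function of $s$, we obtain on such an interval
\begin{equation}
\nu(s')\le(s/s')^\alpha(\nu(s)+1)\quad(s'\le s),\qquad |s\,\partial_s\log H-\nu|\le C.\label{3.6}
\end{equation}

We claim that $H>e^{-c/s}$ on all of $(0,2bs_*]$ if $\varepsilon<c/(16b)$. We fix such an $\varepsilon$. The assumption on $\varphi(0,0)$ gives $\ell(z,s)\ge-2K$ for $s\ge s_*$. By \eqref{3.5},
\[
\sqrt m\ge H(z,s)\ge e^{-3K}>e^{-c/s}\qquad\text{for }bs_*\le s\le2bs_*.
\]
Hence $\nu\le5K$ at some point of this interval. As $s$ decreases from $bs_*$, and as long as $H>e^{-c/s}$, \eqref{3.6} yields
\begin{equation}
\nu(s)\le6K(2bs_*/s)^\alpha.\label{3.7}
\end{equation}
Integration gives $\log H(z,s)\ge-16Kbs_*/s>-c/s$, and the claim follows by continuity.

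The error term in \eqref{3.5} can now be absorbed:
\begin{equation}
\log H(z,s/b)-C\le\ell(z,s)\le\log H(z,bs)+C,\qquad s\le s_*.\label{3.8}
\end{equation}
Define the doubling index $D(z,s)=\ell(z,s)-\ell(z,s/A)$. By \eqref{3.6} and \eqref{3.8}, there is a point of $[s/(2b),s/b]$ at which $\nu\le2D(z,s)+C$. The same formulas give
\[
D(z,s')\le\log(Ab^2)\max_{[s'/(Ab),\,bs']}\nu+C.
\]
Consequently
\begin{equation}
D(z,s')\le C_1(s/s')^\alpha\big(D(z,s)+C_2\big),\qquad s'\le s/A,\quad s\le s_*,\label{3.9}
\end{equation}
where $C_1=2A^{1/4}\log(Ab^2)$ depends only on $b$. From \eqref{3.7} we also get
\begin{equation}
D(z,s)\le CK(s_*/s)^\alpha,\qquad \ell(z,s)\ge-CK(s_*/s)^{1/4},\qquad s\le s_*.\label{3.10}
\end{equation}

\smallskip
\emph{Step 3. The doubling index decreases on average.} Choose integers $l\ge24C_1$ and $n\ge16Al\sqrt N$. Put $\theta=n^{-3}$ and $\mu=n^{-N-1}$. In case (i) these numbers depend only on $N$, and we choose $\alpha_0\le1/4$ so small that
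\begin{equation}
\theta^{-\alpha}\le1+\mu/4.\label{3.11}
\end{equation}
In case (ii) this inequality is trivial.

Choose $s_0\in[K^{-2},2K^{-2}]$ such that $s_*/(2s_0)$ is an integer, and let $s_k=\theta^ks_0$. A \emph{box of generation $k$ with label $M$} is a subset $P\subset P_0$ with two properties. It is the product of a time interval of length $4s_k$ and a cube whose side lies in $[4\sqrt{Ms_k},8\sqrt{Ms_k}]$, and
\[
D(z,s)\le M(s_k/s)^\alpha\qquad\text{for all }z\in P,\ s\le s_k.
\]
By \eqref{3.10}, $P_0$ can be partitioned into boxes of generation $0$ with label $K^{4/3}$.

Let $P$ be a box of generation $k$ with label $M$ and centre $z$. Write $s=s_k$ and $\omega=s/(2l)$. Since $\ell(z,s)-\ell(z,s/2)\le M$, there is $s'\in[s/2,s-\omega]$ with
\[
\ell(z,s'+\omega)-\ell(z,s')\le M/l.
\]
Let $z'$ attain the maximum defining $\ell(z,s')$. Then
\[
|x-x'|^2\Big(\frac1{s'}-\frac1{s'+\omega}\Big)\le\frac Ml,
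\]
so $|x-x'|^2\le2Ms$ and $z'\in P$. By \eqref{3.4}, $\ell(z',\omega)\le\log|\psi(z')|+M/l$.

Divide each edge of $P$ into $n$ equal parts, and let $P'$ be a piece containing $z'$. Every $z''\in P'$ satisfies $|t''-t'|\le\omega/(2A)$ and $|x''-x'|^2\le M\omega/(2Al)$. By \eqref{3.4} and the definition of $\ell$,
\[
\ell(z'',\omega/2)\le\log|\psi(z')|+2M/l,\qquad
\ell(z'',\omega/(2A))\ge\log|\psi(z')|-M/l.
\]
Thus $D(z'',\omega/2)\le3M/l$. If $M\ge M_*:=8C_1C_2$, then \eqref{3.9} and \eqref{3.11} give
\[
D(z'',s'')\le\tfrac12M\,(s_{k+1}/s'')^\alpha\qquad\text{for }z''\in P',\ s''\le s_{k+1}.
\]

In this case give $P'$ the label $M/2$ and the other pieces the label $\theta^{-\alpha}M$. If $M<M_*$, give all pieces the label $\theta^{-\alpha}M$. The new labels are at most $2M$ and $\theta=n^{-3}$, so each piece can be partitioned into boxes of generation $k+1$ carrying its label.

Let $M_k(z)$ be the label at $z$ in generation $k$, and let $\overline M_k$ be its mean over $P_0$. Since $|P'|=\mu|P|$ and $(1-\mu)(1+\mu/4)+\mu/2\le1-\mu/4$, we have $\overline M_{k+1}\le(1-\mu/4)\overline M_k+2M_*$. Therefore
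\begin{equation}
\overline M_k\le(1-\mu/4)^kK^{4/3}+C.\label{3.12}
\end{equation}

\smallskip
\emph{Step 4. Passage to the first component.} Take $k_*=\lceil C\log K\rceil$, with $C$ so large that $\overline M_k$ is bounded for $k\ge k_*$. Note that $\ell(z,s_k)-\ell(z,s_{k+1})\le CM_k(z)$. By \eqref{3.10}, \eqref{3.12} and Chebyshev's inequality, all $z\in P_0$ outside a set of measure at most $\eta|P_0|/2$ satisfy
\begin{equation}
\ell(z,s_{2k_*})\ge-C_\eta K^{4/3},\qquad
\ell(z,s_{k_*})-\ell(z,s_{2k_*})\le C_\eta k_*.\label{3.13}
\end{equation}

Fix such a point $z$. Define $\tilde\ell(z,s)$ like $\ell(z,s)$, with $|\psi|$ replaced by $\max_is^{i-1}|\psi_i|$. This function is nondecreasing in $s$, and $\ell+(m-1)\log s\le\tilde\ell\le\ell$. Since $|\log s_{2k_*}|\le Ck_*$, it also satisfies \eqref{3.13}, with a larger constant. Hence at least half of the indices $k\in(k_*,2k_*]$ satisfy
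\[
\tilde\ell(z,2s_k)\le\tilde\ell(z,s_k)+C_\eta.
\]
Call these indices good for $z$.

For a good index $k$ and $s=s_k$, set
\[
\tilde\varphi_i(\tau,\xi)=e^{-\tilde\ell(z,s)}s^{i-1}\psi_i(t+s\tau,x+\sqrt s\,\xi).
\]
Then $|\tilde\varphi|\le C_\eta e^{|\xi|^2/2}$ for $|\tau|\le2$, while $|\tilde\varphi|=e^{|\xi|^2}$ at some point with $|\tau|\le1$. That point must satisfy $|\xi|\le C_\eta$. In its unit neighbourhood the cutoff equals $1$, $\tilde\varphi$ is bounded, and by \eqref{3.2}
\[
\cL_{d_i}\tilde\varphi_i=a_{i,i+1}\tilde\varphi_{i+1}+O(C_\eta s).
\]
The first term on the right is absent for $i=m$.

Interior H\"older estimates show that some component has modulus at least $1/2$ on a ball of radius $c_\eta$. Here and below, balls are taken in the metric $\max\{|t-t'|^{1/2},|x-x'|\}$. Suppose that $|\tilde\varphi_{i+1}|\ge c_\eta$ on such a ball. Then $\tilde\varphi_{i+1}$ has constant sign there. Test the $i$th equation with a nonnegative bump function and use $a_{i,i+1}\ge1/\Lambda$. Since $s$ is small, this bounds $\sup|\tilde\varphi_i|$ on the ball from below. By the H\"older estimate, $|\tilde\varphi_i|\ge c'_\eta$ on a ball of radius $c'_\eta$. After at most $m-1$ steps we reach $i=1$.

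Return to the original variables. For each good $k$, the ball of radius $C_\eta\sqrt{s_k}$ about $z$ contains a ball of radius $c_\eta\sqrt{s_k}$ on which
\begin{equation}
|\varphi_1|\ge c_\eta e^{\tilde\ell(z,s_k)}\ge e^{-K^{3/2}}.\label{3.14}
\end{equation}

Let $Z$ be the set of $z\in P_0$ which satisfy \eqref{3.13} and $|\varphi_1(z)|<e^{-K^{3/2}}$. Let $Z_k\subset Z$ consist of the points for which $k$ is good, and put
\[
V_k=\{z';\ \tfrac12c_\eta\sqrt{s_k}\le\dist(z',Z)\le C_\eta\sqrt{s_k}\}.
\]
Take a maximal disjoint family of balls of radius $C_\eta\sqrt{s_k}$ centred in $Z_k$. Their doubles cover $Z_k$. By \eqref{3.14}, each of them contains a ball of radius $c_\eta\sqrt{s_k}/2$ lying in $V_k$. Hence $|Z_k|\le C'_\eta|V_k|$. The sets $V_k$ have bounded overlap and lie in $2P_0$. Therefore
\[
\tfrac12k_*|Z|\le\sum_k|Z_k|\le C''_\eta|P_0|.
\]
Since $k_*\to\infty$ as $K\to\infty$, we get $|Z|\le\eta|P_0|/2$ for large $K$.
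\end{proof}

\begin{proof}[Proof of Theorem \ref{TO}]
Multiplying $\varphi$ by $e^{-m\Lambda t}$ and enlarging $\Lambda$, we may assume that $\mathfrak m(t)=\|\varphi(t)\|_{L^\infty(\Omega)}$ is nonincreasing. It is finite for $t>0$.

Choose $\rho$ so that the part of $E$ where $\dist(x,\partial\Omega)>6\rho$ has positive measure. Let $\varepsilon,r_0$ be given by Lemma \ref{L31}. There are a ball $B\subset\Omega$ of diameter less than $r_0$, with $\dist(B,\partial\Omega)>4\rho$, and a number $\delta>0$ such that
\[
\mathcal I=\{t;\ |\{x\in B;\ (t,x)\in E\}|\ge\delta\}
\]
has positive measure.

We recall the Carleman estimate for Neumann conditions \cite{FI,FGGP}. There is a positive function $\gamma\in C^2(\overline\Omega)$ with the following property. Let $d>0$, $0<t_2-t_1\le1$, $r\ge C_d(t_2-t_1)$, and $\zeta=r/((t-t_1)(t_2-t))$. Then every $f\in W_2^{2,1}$ with zero normal derivative satisfies
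\[
\int_{t_1}^{t_2}\!\!\int_\Omega e^{-2\zeta\gamma}\zeta^3f^2
\le C_d\int_{t_1}^{t_2}\!\!\int_\Omega e^{-2\zeta\gamma}|\cL_df|^2
+C_d\int_{t_1}^{t_2}\!\!\int_B e^{-2\zeta\gamma}\zeta^3f^2.
\]
Apply this to all components, with $r$ a large multiple of $t_2-t_1$, and add. The couplings are absorbed by the left-hand side. Together with $L^2$--$L^\infty$ smoothing this gives
\begin{equation}
\mathfrak m(t_2)\le e^{C/(t_2-t_1)}\sup_{(t_1,t_2)\times B}|\varphi|.\label{3.15}
\end{equation}

Move the time origin to a density point of $\mathcal I$ in $(0,T)$. We claim that for all sufficiently small $\tau=2^{-j}$, independently of $\varphi$,
\begin{equation}
\mathfrak m(2\tau)\le e^{-\tau^{-5}}\mathfrak m(\tau)+e^{C\tau^{-9/2}}\int_E|\varphi_1|.\label{3.16}
\end{equation}
We may suppose that $\mathfrak m(2\tau)>e^{-\tau^{-5}}\mathfrak m(\tau)$. Divide $[\tau,2\tau]$ into $\tau^{-2}$ intervals of length $\tau^3$. On at least half of them, $\log\mathfrak m$ decreases by at most $2\tau^{-3}$. By the density property, one of these intervals, $I=[t_I,t_I+\tau^3]$, satisfies $|I\setminus\mathcal I|=o(\tau^3)$, uniformly in $\varphi$.

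Apply \eqref{3.15} to the middle third of $I$. It yields a point $z_0$ over $B$, with time in that third, such that
\[
|\varphi(z_0)|\ge e^{-K}\mathfrak m(t_I),\qquad K=C_3\tau^{-3},
\]
where $C_3\ge3$ is fixed. Lemma \ref{L31} applies to $\varphi/\mathfrak m(t_I)$, centred at $z_0$. For small $\tau$, the corresponding box satisfies $|E\cap P_0|\ge\delta\varepsilon/K=2\eta|P_0|$, where $\eta=\delta/(4(2r_0)^N)$. Therefore
\[
\int_E|\varphi_1|\ge\eta|P_0|\,e^{-K^{3/2}}\,\mathfrak m(2\tau),
\]
which proves \eqref{3.16}.

Put $X(\tau)=e^{-\tau^{-5}}\mathfrak m(\tau)$. Since $9/2<5$, \eqref{3.16} implies
\[
X(2\tau)\le\tfrac12X(\tau)+\int_E|\varphi_1|
\]
for all dyadic $\tau\le\tau_0$, where the dyadic number $\tau_0$ does not depend on $\varphi$. As $X$ is bounded, iteration gives $X(2\tau_0)\le2\int_E|\varphi_1|$. The theorem follows because $\mathfrak m$ is nonincreasing.
\end{proof}

\section{Approximation and controllability properties of the system}

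We start with the classical chattering construction. Let $(\bar y,\bar u)\in\Rc$. A boundary point of the convex hull of a compact planar set is a convex combination of two points of the set. By measurable selection, there are $\gamma',\gamma''\in U(\cdot,\bar y)$ and $0\le\vartheta\le1$ with
\[
\bar u=\vartheta\gamma'+(1-\vartheta)\gamma'',\qquad
q_U^{**}(\cdot,\bar y,\bar u)=\vartheta q(\cdot,\bar y,\gamma')+(1-\vartheta)q(\cdot,\bar y,\gamma'').
\]
Where $q_U^{**}=q_U$ we take $\gamma'=\gamma''=\bar u$. Choose measurable sets whose characteristic functions converge weakly-star to $\vartheta$. Let $\gamma_j$ equal $\gamma'$ on the $j$th set and $\gamma''$ elsewhere. Then
\begin{equation}
\gamma_j\in U(\cdot,\bar y),\qquad \gamma_j\to\bar u\ \text{ weakly-star},\qquad
F(\bar y)\gamma_j=F(\bar y)\bar u\ \text{ off }E,\label{4.1}
\end{equation}
and $q(\cdot,\bar y,\gamma_j)\to q_U^{**}(\cdot,\bar y,\bar u)$ weakly in $L^1(Q)$. By (q) and dominated convergence, \eqref{2.1} and \eqref{2.2} hold for any admissible sequence such that
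\begin{equation}
y^n\to\bar y\ \text{ uniformly},\qquad u^n-\gamma_{j(n)}\to0\ \text{ in }L^1(Q),\qquad j(n)\to\infty.\label{4.2}
\end{equation}

We also recall some facts on the double obstacle problem
\[
\cL_\kappa\sigma+\xi=g,\qquad \xi\in\partial I_{[\psi_1,\psi_2]}(\sigma);
\]
see \cite{Br}. Let $g\in L^p$, let $\psi_1\le\psi_2$ belong to $\mathcal W$, and let the initial value be a trace of a function in $\mathcal W$ lying between the obstacles. There is a unique solution $\sigma\in\mathcal W$, it obeys the comparison principle, and
\begin{equation}
\|\xi\|_{L^p}\le\|\cL_\kappa\psi_1-g\|_{L^p}+\|\cL_\kappa\psi_2-g\|_{L^p}.\label{4.3}
\end{equation}
The estimate is obtained by testing the penalized equation with the $(p-1)$th power of each penalty term. Terms corresponding to infinite obstacles are omitted. The inclusion for $\xi$ means that $\psi_1\le\sigma\le\psi_2$, that $\xi\ge0$ where $\sigma>\psi_1$, and that $\xi\le0$ where $\sigma<\psi_2$. It is thus preserved under weak convergence of $\xi$ and uniform convergence of $\sigma,\psi_1,\psi_2$.

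The first lemma is a version of the relaxation theorem of \cite{TC} in the uniform norm. We prove it by Filippov's iteration \cite{Fi}.

\begin{lemma}\label{L41}
Let $\lambda$ be constant, and let $(\bar y,\bar u)$ be a relaxed solution on an interval $[t_1,t_2]$. Suppose that $\gamma_j\in U(\cdot,\bar y)$ and $\gamma_j\to\bar u$ weakly-star. For large $j$ there are admissible solutions $(y^j,u^j)$ on $[t_1,t_2]$ with $y^j(t_1)=\bar y(t_1)$ and
\[
\|y^j-\bar y\|_{L^\infty}+\|u^j-\gamma_j\|_{L^\infty}\to0.
\]
\end{lemma}

\begin{proof}
Only a neighbourhood of the range of $\bar y$ matters. We may therefore assume that the $h_i$ and $F$ are bounded and Lipschitz, and that the finite thresholds have bounded first and second derivatives. Write $\mathbf h(y,u)=(h_1+Fu,h_2,\dots,h_m)$.

For a bounded source $g=(g_1,\dots,g_m)$, let $\mathcal Tg$ be the solution of \eqref{1.1}, \eqref{1.2} with right-hand side $g$ and initial state $\bar y(t_1)$. It is found by solving the heat equations first and the obstacle problem afterwards. By \eqref{4.3}, compactness and uniqueness, $\mathcal T$ maps weakly-star convergent sequences to uniformly convergent ones. The comparison principle gives
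\[
\|(\mathcal Tg-\mathcal Tg')(t)\|_{L^\infty(\Omega)}\le C\int_{t_1}^t\|(g-g')(s)\|_{L^\infty(\Omega)}\,ds.
\]

Fix $j$, and put $Y^{-1}=\bar y$, $v^0=\gamma_j$ and $Y^0=\mathcal T\mathbf h(\bar y,\gamma_j)$. Recursively, let $v^{k+1}$ be the smallest of the points of $U(\cdot,Y^k)$ nearest to $v^k$, and let $Y^{k+1}=\mathcal T\mathbf h(Y^k,v^{k+1})$. Then $|v^{k+1}-v^k|\le C|Y^k-Y^{k-1}|$, and
\[
\|(Y^{k+1}-Y^k)(t)\|_{L^\infty(\Omega)}\le C\int_{t_1}^t\|(Y^k-Y^{k-1})(s)\|_{L^\infty(\Omega)}\,ds.
\]
Hence $(Y^k,v^k)$ converges uniformly to an admissible solution. Its distance from $(\bar y,\gamma_j)$ is at most $C\|Y^0-\bar y\|_{L^\infty}$, which tends to zero as $j\to\infty$.
\end{proof}

\begin{lemma}\label{L42}
Assume \textup{(D)} with constant $\lambda$, and let $(\bar y,\bar u)\in\Rc$. Suppose that $[t_1,t_2]\times\overline\Omega$ does not meet the contact set and meets $E$ in a set of positive measure. For each $\varepsilon>0$ there is $\delta>0$ with the following property. If $\mathsf y$ is a time trace of a function in $\mathcal W^m$ and $\|\mathsf y-\bar y(t_1)\|_{L^\infty}\le\delta$, then there is a relaxed solution on $[t_1,t_2]$ with
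\[
y(t_1)=\mathsf y,\qquad y(t_2)=\bar y(t_2),\qquad \|y-\bar y\|_{L^\infty}\le\varepsilon.
\]
\end{lemma}

\begin{proof}
Choose a measurable $0\le\vartheta\le1$ such that the feedback
\[
\mathsf u(t,x,y)=(1-\vartheta(t,x))\,u_-(t,x,y)+\vartheta(t,x)\,u_+(t,x,y)
\]
satisfies $\mathsf u(\cdot,\bar y)=\bar u$. Choose $E'\subset E\cap((t_1,t_2)\times\Omega)$ of positive measure on which $\bar u-u_-$, $u_+-\bar u$ and $|F(\bar y)|$ are bounded away from zero. We look for a control equal to $\mathsf u(\cdot,y)$ off $E'$ and to $\mathsf u(\cdot,y)+f/F(y)$ on $E'$.

If $f$ and $z=y-\bar y$ are uniformly small, this control satisfies \eqref{1.5} and the thresholds are not touched. The system then reads
\begin{equation}
\cL_{d_i}z_i=g_i(t,x,z)+\delta_{i1}1_{E'}f,\qquad (d_1,\dots,d_m)=(\kappa,1,\dots,1),\label{4.4}
\end{equation}
where $g$ is uniformly Lipschitz in $z$ near $0$ and $g(t,x,0)=0$.

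Let $\mathcal M$ be the set of measurable matrix fields $\mathbf A$ whose transposes satisfy \eqref{3.2}. Under (D2), we require also that $\mathbf A_{1j}=0$ for $j>1$. This set is convex and weakly-star compact. If $\Lambda$ is large, then every sufficiently small continuous $z$ satisfies $g(\cdot,z)=\mathbf Az$ for some $\mathbf A\in\mathcal M$. Indeed, for $i\ge2$ take
\[
\mathbf A_{ij}=\int_0^1\frac{\partial h_i}{\partial y_j}(\bar y+rz)\,dr
\]
and use (H3). For the first row take $\mathbf A_{1j}=g_1z_j/\sum_kz_k^2$ under (D1), and $\mathbf A_{11}=g_1/z_1$ under (D2), with the convention $0/0=0$.

After reversal of time, Theorem \ref{TO} applies to the adjoint of \eqref{4.4} with $g$ replaced by $\mathbf Az$. Its constant is uniform over $\mathcal M$. Put $z^0=\mathsf y-\bar y(t_1)$. On adjoint solutions, the functional $\varphi_1|_{E'}\mapsto-\int_\Omega z^0\cdot\varphi(t_1)$ is well defined and has norm at most $C\delta$ with respect to $L^1(E')$. By the Hahn--Banach theorem it is represented by some $f$ with $\|f\|_{L^\infty}\le C\delta$. This $f$ steers the linear system from $z^0$ to $0$ at time $t_2$.

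Let $\mathcal Z(\mathbf A)$ be the set of all trajectories from $z^0$ to $0$ whose controls obey this bound. It is nonempty and convex. All the sets $\mathcal Z(\mathbf A)$ lie in one compact convex set $\mathcal Z$ of continuous functions of norm at most $C'\delta$. For small $\delta$, consider on $\mathcal M\times\mathcal Z$ the mapping
\[
(\mathbf A,z)\mapsto\{\mathbf A'\in\mathcal M;\ \mathbf A'z=g(\cdot,z)\}\times\mathcal Z(\mathbf A).
\]
Its values are nonempty and convex. Its graph is closed for weak-star convergence of the matrices and uniform convergence of the trajectories. The Kakutani--Fan theorem provides a fixed point. This gives a solution of \eqref{4.4} with $z(t_1)=z^0$, $z(t_2)=0$ and $\|z\|_{L^\infty}+\|f\|_{L^\infty}\le(C+C')\delta$.
\end{proof}

The last lemma produces perturbations with compact support. It does not use (D).

\begin{lemma}\label{L43}
Let $O$ be free for $(y,u)\in\Rc$. Suppose that $\gamma_j\in U(\cdot,y)$ and $\gamma_j\to u$ weakly-star in $L^\infty(O)$. Then, along a subsequence, there are $(y^j,u^j)\in\Rc$ such that
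\[
y^j\to y\ \text{ uniformly},\qquad u^j-\gamma_j\to0\ \text{ in }L^1(O).
\]
Each pair $(y^j,u^j)$ coincides with $(y,u)$ outside a compact subset of $O$, and $O$ is free for it.
\end{lemma}

\begin{proof}
Write $J^kw$ for the collection of derivatives of $w$ of parabolic order at most $k$, a time derivative counting twice. Since $p>N+2$, a local bound for $w$ in $W_p^{2k,k}$ gives a local H\"older bound for $J^{2k-1}w$. In particular, $W^{2k,k}_{p,\mathrm{loc}}$ is stable under smooth compositions. If $y_i\in W^{2k,k}_{p,\mathrm{loc}}$ for all $i\ge k$, then \eqref{1.2} gives $y_i\in W^{2k+2,k+1}_{p,\mathrm{loc}}$ for all $i\ge k+1$. By induction, $w:=y_m\in W^{2m,m}_{p,\mathrm{loc}}(Q)$.

By (H3), the $i$th equation can be solved for the preceding species:
\begin{equation}
y_{i-1}=H_i(\cL_1y_i,y_i,\dots,y_m).\label{4.5}
\end{equation}
Here $H_i$ is smooth on an open set and has a positive derivative in its first argument. Descending induction and the chain rule give
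\[
y_i=Y_i\big(\cL_1^{m-i}w,\,J^{2(m-i)-1}w\big),\qquad i<m,
\]
where $Y_i$ has the same properties. On $O$ the subdifferential in \eqref{1.1} vanishes and $F\neq0$. Moreover, $\partial_t\lambda(y_2)$ involves only $J^{2m-2}w$. Thus \eqref{1.1} takes the form
\begin{equation}
u=c(J^{2m-1}w)\,\mathcal Pw+r(J^{2m-1}w),\qquad \mathcal P=\cL_\kappa\cL_1^{m-1}.\label{4.6}
\end{equation}
The functions $c\neq0$ and $r$ are continuous on an open set containing the values of $J^{2m-1}w$ on $O$. In particular, $\mathcal Pw$ is locally bounded on $O$. Conversely, let $\zeta\in W_p^{2m,m}$ be supported in a given compact subset of $O$, with $J^{2m-1}\zeta$ uniformly small. Substituting $w+\zeta$ into \eqref{4.5} and \eqref{4.6} defines a solution of \eqref{1.1}--\eqref{1.3} which is unchanged off $\supp\zeta$.

Fix a compact set $O'\subset O$, a number $\eta\in(0,1)$, and $\chi\in C_c^\infty(O)$ with $\chi=1$ on $O'$. Put
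\[
v_j=(1-\eta)1_{O'}(\gamma_j-u),\qquad
\zeta_j=\chi\,\mathcal P^{-1}\big(v_j/c(J^{2m-1}w)\big).
\]
Here $\mathcal P^{-1}$ is the composition of $m$ heat potentials on $(0,T)\times\R^N$ with zero initial data. It maps the present sequence to a weakly null sequence in $W^{2m,m}_p$, whose derivatives of order at most $2m-1$ therefore tend to zero locally uniformly. The commutator $[\mathcal P,\chi]$ involves only such derivatives. Hence
\[
J^{2m-1}\zeta_j\to0,\qquad \mathcal P\zeta_j-v_j/c(J^{2m-1}w)\to0\qquad\text{in }L^\infty.
\]
By \eqref{4.6}, the solutions generated by $w+\zeta_j$ satisfy $y^j\to y$ and $u^j-u-v_j\to0$ in $L^\infty$.

On $\supp\chi$, the function $u+v_j$ equals either $u$ or $\eta u+(1-\eta)\gamma_j$. It therefore lies between $u_-(\cdot,y)$ and $u_+(\cdot,y)$ with a margin independent of $j$. For large $j$ it follows that $(y^j,u^j)\in\Rc$ and that $O$ is free for this pair. Finally,
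\[
\limsup_j\|u^j-\gamma_j\|_{L^1(O)}\le C(\eta+|O\setminus O'|).
\]
A diagonal argument in $\eta$ and $O'$ completes the proof.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{T1}]
We first reduce to constant $\lambda$. If $\lambda'\neq0$, then (D1) holds and $\kappa\ne1$. Put $c=\lambda'/(1-\kappa)$ and replace $y_1$ by $y_1-cy_2$. By \eqref{1.2}, the term $\partial_t\lambda(y_2)$ disappears, $h_1$ becomes $h_1-c\kappa h_2$, and both thresholds are shifted by $-cy_2$. The hypotheses, the contact set and $E$ are preserved.

Let $\gamma_j$ be as in \eqref{4.1}. On $[T_*,T]$ the pair $(\bar y,\gamma_j)$ is an admissible solution. This settles the case $T_*=0$.

Suppose that $T_*>0$, and fix a large $n$. By continuity, no function within distance $2/n$ of $\bar y$ touches the thresholds on $[T_*-1/n,T_*]$. By the definition of $T_*$, there are times
\[
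T_*-1/n=t_1<t_2<\cdots,\qquad t_k\to T_*,
\]
such that each strip $(t_k,t_{k+1})\times\Omega$ meets $E$ in a set of positive measure. Let $\delta_k$ be given by Lemma \ref{L42} for $[t_k,t_{k+1}]$ and $\varepsilon=1/n$. We may assume that $\delta_k\le1/(nk)$.

By Lemma \ref{L41}, there are an index $j(n)\ge n$ and an admissible solution $(y,u)$ on $[0,t_1]$ with
\[
\|y-\bar y\|_{L^\infty}+\|u-\gamma_{j(n)}\|_{L^\infty}\le\delta_1.
\]
Suppose that it has been extended to $[0,t_k]$, with $\|y(t_k)-\bar y(t_k)\|_{L^\infty}\le\delta_k$. Lemma \ref{L42} gives a relaxed solution on $[t_k,t_{k+1}]$ which joins $y(t_k)$ to $\bar y(t_{k+1})$ and stays within $1/n$ of $\bar y$. Apply the chattering construction and Lemma \ref{L41} to this relaxed solution, with accuracy $\delta_{k+1}$. This extends $(y,u)$ admissibly to $[0,t_{k+1}]$, within $2/n$ of $\bar y$, and
\[
\|y(t_{k+1})-\bar y(t_{k+1})\|_{L^\infty}\le\delta_{k+1}.
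\]

By induction, $(y,u)$ is defined on $[0,T_*)$. On $[t_1,T_*)$ its components solve heat equations with bounded right-hand sides. Hence $y$ belongs to $\mathcal W^m$ on $(0,T_*)$ and is continuous up to $T_*$. Since $\delta_k\to0$, we have $y(T_*)=\bar y(T_*)$.

Continue the solution by $(\bar y,\gamma_{j(n)})$ on $[T_*,T]$, and call the result $(y^n,u^n)$. These solutions satisfy \eqref{4.2}, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(a) Let $\mathcal X$ be the set of relaxed solutions which coincide with $(\bar y,\bar u)$ off $O$ and for which $O$ is free. Define the defect of $(y,u)\in\mathcal X$ by
\[
\delta(y,u)=\int_O\dist\big(u,U(t,x,y)\big)\,dx\,dt.
\]

Suppose that $\delta=\delta(y,u)>0$. Let $u'\le u\le u''$ be the points of $U(\cdot,y)$ nearest to $u$ from below and from above. Chattering between them gives selections $\tilde\gamma_j$ which converge weakly-star to $u$ and satisfy
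\[
\lim_j\|\tilde\gamma_j-u\|_{L^1(O)}
=\int_{O\cap\{u'<u''\}}\frac{2(u-u')(u''-u)}{u''-u'}\,dx\,dt\le2\delta.
\]
Lemma \ref{L43} therefore provides $(\tilde y,\tilde u)\in\mathcal X$ with
\[
\delta(\tilde y,\tilde u)\le\delta/2,\qquad \|\tilde u-u\|_{L^1}\le3\delta,\qquad \|\tilde y-y\|_{L^\infty}\le\delta.
\]
Repeat this step, stopping if the defect vanishes. The iterates converge to a pair $(y^\infty,u^\infty)$ with $u^\infty\in U(\cdot,y^\infty)$ a.e.\ on $O$ and
\begin{equation}
\|u^\infty-u\|_{L^1}\le6\delta(y,u),\qquad \|y^\infty-y\|_{L^\infty}\le2\delta(y,u).\label{5.1}
\end{equation}

All iterates have the same selection of the subdifferential in \eqref{1.1}, because it vanishes on $O$ and each step changes the solution only on a compact subset of $O$. Linear estimates, applied first to \eqref{1.2} and then to \eqref{1.1}, show that the iterates are bounded in $\mathcal W^m$. Hence the limit solves \eqref{1.1}--\eqref{1.3}, and $y^\infty=\bar y$ on $\overline Q\setminus O$.

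Now apply Lemma \ref{L43} to $(\bar y,\bar u)$ and the sequence $\gamma_j$ from \eqref{4.1}. The resulting elements of $\mathcal X$ have defects tending to zero. Correct each of them by the preceding iteration. Finally, replace the control by $\gamma_j$ off $O$. By \eqref{4.1} and $|E\setminus O|=0$, this does not affect the state. We obtain admissible solutions, and they satisfy \eqref{4.2} because of \eqref{5.1}.

\smallskip
(b) The assertion does not involve $q$, so we take $q=0$. Let $O$ be the union of all free open sets; it is itself free. By the continuity assumptions, almost every point of $Q\setminus O$ lies in the contact set, or satisfies $F(\bar y)=0$, or satisfies $\bar u\in\{u_-,u_+\}$.

Where $\bar y_1$ lies on the lower threshold, replace $\bar u$ by an endpoint $u_\pm$ which minimizes $F(\bar y)u$. On the rest of the contact set, use an endpoint which maximizes it. The change is absorbed by the subdifferential, so $\bar y$ is still the corresponding state. The chattering set of the new pair lies in $O$ up to a null set, and part (a) applies.
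\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Uniform boundedness and \eqref{1.2} give a bound for $\hat y$ in $\mathcal W^{m-1}$ over $\Rc$. Then \eqref{4.3} gives a bound for $y_1$ in $\mathcal W$. The equations and the inequalities $u_-(\cdot,y)\le u\le u_+(\cdot,y)$ pass to the limit. Thus $\Rc$ is sequentially compact for uniform convergence of states and weak-star convergence of controls.

The two-point representation from Section 4 shows that $q_U^{**}$ is measurable, and lower semicontinuous in $(y,u)$. It is convex in $u$ and has an integrable lower bound for bounded $y$. Its integral is therefore sequentially lower semicontinuous for this convergence \cite{Ba}. The same holds for the terminal cost, so $(RP)$ has an optimal solution.

Let $(\bar y,\bar u)$ be an optimal solution to which Theorem \ref{T1} or Theorem \ref{T2}(a) applies. The admissible solutions given by that theorem satisfy $\Phi(y^n(T))=\Phi(\bar y(T))$. By \eqref{2.2}, $J(y^n,u^n)\to\min(RP)$. Since always $\min(RP)\le\inf(P)$, we obtain \eqref{2.3}. If $q=0$, every $(y^n,u^n)$ is optimal for $(P)$.

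Finally, let $q=q(y_m)$, and let $\iota=\pm1$ be the sign of $q'$. Add one more equation to the chain:
\[
\cL_1y_{m+1}=\iota\,q(y_m),\qquad y_{m+1}(0)=0,\qquad \partial y_{m+1}/\partial n=0.
\]
The extended system satisfies (H), with $\mathcal O\times\R$ in place of $\mathcal O$. It satisfies (D) whenever the original system does, because $\alpha_0$ is independent of $m$. The contact set, the chattering set and the free sets of $(\bar y,\bar u)$ are unchanged. Hence some admissible solution has the same final state as $\bar y$ in all $m+1$ components. Since
\[
\int_Qq(y_m)\,dx\,dt=\iota\int_\Omega y_{m+1}(T)\,dx,
\]
its cost equals $\min(RP)$. It is therefore optimal for $(P)$.
\end{proof}

\end{document}
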